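# Sharp Constants in Bandits with Switching Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stochastic $K$-armed bandit problem in which the learner may change arms at most $S$ times. Simchi-Levi and Xu determined its minimax regret up to logarithmic factors. We determine it up to a factor $1+o(1)$. For every fixed $K$ and $S$, the minimax regret is $(C(K,S)+o(1))\,T^{1/(2-2^{-q})}$, where $q=\lfloor (S-1)/(K-1)\rfloor$ and $C(K,S)\in(0,\infty)$ is the value of a Gaussian game that does not involve the horizon. The constant is the same for Gaussian and for sub-Gaussian rewards. Although the exponent is constant on each phase of $K-1$ budgets, the regret is not: two more switches always lower it by a constant factor. For two arms we reduce the game to a one-dimensional recursion, which gives $C(2,2)=0.2435\ldots$ in closed form.

## 1. Introduction

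In the multi-armed bandit (MAB) problem, a learner samples several alternatives in order to find and exploit the best one. When each change of alternative is disruptive, it is natural to cap the number of changes. Simchi-Levi and Xu (2019, 2023) studied this model under the name *Bandits with Switching Constraints* (BwSC). They found that, for a fixed number of arms, the exponent of the optimal regret is a step function of the budget. In this paper we find the exact asymptotic size of the optimal regret at every budget.

### 1.1 Motivating Example

Suppose a seller experiments with ten prices. Every allowance from 10 to 18 price changes gives regret $T^{2/3}$ up to logarithmic factors. No rate, even one free of logarithms, says whether the larger allowance is worth having. That is a question about leading constants. Theorem 3 shows that, over long horizons, going from 10 to 18 changes removes more than 63% of the optimal regret.

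### 1.2 Problem Formulation

There are $K\ge2$ arms and $T$ rounds. Arm $i$ gives i.i.d. rewards $X$ with unknown mean $\mu_i\in\mathbb R$, and $\mathbb E e^{s(X-\mu_i)}\le e^{s^2/2}$ for all $s$. Any two means differ by at most 1. We fix an optimal arm $*$ and write $\Delta_i=\mu_*-\mu_i$.

A policy may randomize and knows $K,S,T$. It is an *$S$-switch policy* if its arms $a_1,\dots,a_T$ change at most $S\ge1$ times almost surely. Its regret is $\mathbb E\sum_t\Delta_{a_t}$. Let $R_S^*(K,T)$ be the minimax regret over $S$-switch policies. Let $R^{\mathcal N}_S(K,T)\le R_S^*(K,T)$ be the same quantity when rewards are known to be Gaussian with variance 1. Throughout,
$$q=\Big\lfloor\frac{S-1}{K-1}\Big\rfloor,\qquad \alpha=\frac1{2-2^{-q}}.$$
A *phase* is the set of budgets sharing one value of $q$. We ask three questions.

1. Does $R_S^*(K,T)/T^\alpha$ converge?
2. If so, what is the limit?
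3. Are additional switches useful inside a phase?

### 1.3 Main Results and Technical Highlights

**Exact asymptotics.** For all fixed $K$ and $S$,
$$\lim_{T\to\infty}\frac{R_S^*(K,T)}{T^\alpha}=\lim_{T\to\infty}\frac{R^{\mathcal N}_S(K,T)}{T^\alpha}=C(K,S)\in(0,\infty),$$
where $C(K,S)$ is the value of the game in Section 3.1 (Corollary 1).

**The phases are not flat.** Inside a phase, $k+1$ additional switches multiply the constant by at most $(1-k/(K-1))^\alpha$ (Theorem 3).

**Two arms.** We give a variational formula for $C(2,S)$ for every $S\ge2$ and evaluate it for $S=2$ (Theorem 4).

**Technical highlights.** Gaps of $q+1$ different orders all contribute to the leading term, so rescaling around one local parameter is not enough. Our game records one coordinate per order. The main difficulty is to turn a strategy for this game into a bandit policy. Real gaps may lie between the orders, and losing the best arm with small constant probability can already ruin the rate. We run the strategy on a compressed copy of the environment. Alongside it we keep a cheap backup policy that can take over at any time without exceeding the budget.

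#### 1.3.1 Comparison with Prior Work

Let $r=(S-1)\bmod(K-1)$ and $\alpha'=1/(2-2^{-q-1})$. Theorems 1 and 2 of Simchi-Levi and Xu (2023) place $R_S^*(K,T)$ between $\Omega(1/\log T)$ and $O(\log^2T)$ times
$$\max\big\{K^{-1}(K-r)^{2-\alpha}T^\alpha,\ K^{1-\alpha'}T^{\alpha'}\big\}.$$
For fixed $q$, their lower-bound proof loses only a constant. In their fixed-$K$ asymptotic regime, our result removes the whole gap, both the logarithms and the constant. Their bounds are non-asymptotic and allow $K$ to grow with $T$, which ours do not.

### 1.4 Notations and Organization

Write $[n]=\{1,\dots,n\}$, and let $\Phi$ be the standard normal distribution function. Limits are taken as $T\to\infty$ with all other parameters fixed. Put
$$\mathcal R=T^\alpha,\qquad N_j=\mathcal R^{\,2-2^{1-j}}\ \ (0\le j\le q+1),\qquad \delta_j=\mathcal R/N_j=N_{j-1}^{-1/2}\ \ (1\le j\le q+1).$$
Thus $N_0=\delta_1=1$ and $N_{q+1}=T$.

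Section 2 reviews related work, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2. Related Literature

**Limited switches and limited adaptivity.** Cesa-Bianchi et al. (2013) obtained nearly optimal regret with $O(K\log\log T)$ switches. Perchet et al. (2016) and Gao et al. (2019) found the rates for batched bandits up to logarithmic factors. The sequence $N_j$ is, up to logarithms, their minimax grid. From Simchi-Levi and Xu (2019, 2023) we take two ideas. One is to start each sweep of the arms at the current arm. The other is to prove lower bounds by tracking cover times and the last switch.

**Limit experiments.** Kolnogorov (2018) studies the minimax risk of the Gaussian two-armed bandit through a Bayesian recursion for a worst-case prior. Hirano and Porter (2023), Kuang and Wager (2024) and Adusumilli (2025) develop Gaussian limits for batched and sequential experiments. These works concern gaps of the single order $T^{-1/2}$. We follow the same general approach, with several orders and a hard budget. The number $\max_x x\Phi(-x)$ in Theorem 4 is classical in two-stage selection (Somerville 1954).

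**Ordinal information.** Our compression of the environment uses the random sets with indistinguishable order statistics of Gravin et al. (2023).

## 3. Unit Switching Costs

### 3.1 The Limit Game

An *environment* of the game is a matrix $\theta\in\mathbb R^{K\times(q+1)}$ whose first column has range at most 1. Set $A_1=[K]$. For $j\in[q+1]$, define the *prices* and the surviving arms by
$$g_{i,j}=\max_{k\in A_j}\theta_{k,j}-\theta_{i,j}\quad(i\in A_j),\qquad A_{j+1}=\{i\in A_j:g_{i,j}=0\}.$$

The matrix stands for the means $\mu_i=\sum_j\delta_j\theta_{i,j}$. Playing arm $i\in A_j$ for $tN_j$ rounds determines $\theta_{i,j}$ almost exactly. It also measures $\theta_{i,j+1}$ with variance $1/t$, and it costs about $t\,g_{i,j}\mathcal R$.

**Stages.** The player has $S$ switches, chooses an initial arm, and starts in stage 1. Whenever she stands on an arm $i\in A_j$ during stage $j$, that arm is *opened at level $j$* and she is told $\theta_{i,j}$. A stage $j\le q$ ends as soon as all of $A_j$ has been opened at level $j$. She then knows $A_{j+1}$, and stage $j+1$ begins at once on the current arm. The *level* of an arm is the last level at which it was opened.

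**Moves.** Standing on arm $i$ at level $l$, she may do one of the following.

- *Probe*, if $l\le q$. She chooses a duration $t>0$, observes an independent $\mathcal N(t\theta_{i,l+1},t)$ variable, and pays $t\,g_{i,l}$.
- *Switch* to another arm, using one switch.
- *Commit*, if $l=q+1$. She pays $g_{i,q+1}$ and the game ends.

Payments are not observed.

**Reserve.** She must keep enough switches to finish. In a stage $j\le q$, let $U$ be the set of arms of $A_j$ not yet opened at level $j$. Let $V$ consist of $U$ and those arms opened at level $j$ whose entry $\theta_{\cdot,j}$ is largest among them. The *reserve* of the position $(j,U,V)$ is
$$\rho=|U|+(q-j)(|V|-1)+\mathbf 1\{|V|\ge2\}.$$
A switch to an arm outside $U$ is allowed only if at least $\rho$ switches remain afterwards. In stage $q+1$, the last switch may only be spent on an arm of $A_{q+1}$.

A *strategy* $\sigma$ is a measurable randomized rule that chooses an allowed move after every history and commits within a bounded number of moves. Let $\mathcal L(\sigma,\theta)$ be its expected total payment.

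**Definition 1.** The value of the game is
$$C(K,S)=\sup_\nu\inf_\sigma\int\mathcal L(\sigma,\theta)\,\nu(d\theta),$$
where $\nu$ ranges over the Borel priors under which the differences $\theta_{i,j}-\theta_{k,j}$ are bounded.

### 3.2 The Pilot Algorithm

We begin with a simple policy that will later serve as the backup. Its parameters are $\beta_1,\dots,\beta_q\in(0,1)$ and an integer $\ell\ge4$. Let $\lambda=\log^2T$.

**Algorithm 1 (Pilot).** Draw $u$ uniformly from $[0,\ell)$. Set $B_1=M_1=[K]$ and $\hat g_{i,1}=0$. For $j=1,\dots,q$:

1. Visit the arms of $B_j$, starting with the current arm if it belongs to $B_j$. The *pilot* $m_{i,j}$ is the average of $\lceil\beta_jN_j/(1+\hat g_{i,j})\rceil$ fresh rewards of arm $i$.
2. For $i\in B_j$, compute its *cell* and its estimated price,
$$c_{i,j}=\Big\lfloor\frac{m_{i,j}/\delta_{j+1}+u}{\ell}\Big\rfloor,\qquad \hat g_{i,j+1}=\frac{\max_{k\in B_j}m_{k,j}-m_{i,j}}{\delta_{j+1}}.$$
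3. With $\bar c_j=\max_{i\in B_j}c_{i,j}$, set $B_{j+1}=\{i\in B_j:c_{i,j}\ge\bar c_j-\lambda\}$ and $M_{j+1}=\{i\in B_j:c_{i,j}=\bar c_j\}$.

Then play an arm $\hat\imath$ maximizing $m_{i,q}$ until round $T$. If $q=0$, let $\hat\imath$ be the initial arm.

**Proposition 1.** *For suitable $\beta_j$ and large $T$, Pilot is an $S$-switch policy with worst-case regret $O(T^\alpha)$.*

### 3.3 The Emulation Algorithm

The optimal policy follows the route of a nearly optimal strategy $\sigma$ for the game and collects the pilots along the way. It answers the probes of $\sigma$ with blocks of real rewards. The cells split the arms into groups. Distances inside a group are passed on to $\sigma$ accurately, while distances between groups are replaced by random labels that keep only their order. If a consistency test fails, the policy abandons $\sigma$ and completes Algorithm 1. Appendix C gives the full description.

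**Theorem 1.** *For all $K\ge2$ and $S\ge1$, $\ \limsup_T R_S^*(K,T)/T^\alpha\le C(K,S)$.*

### 3.4 Lower Bound on Regret

The game imposes stages and a reserve, whereas a bandit policy may move freely. We show that every policy with regret $O(T^\alpha)$ obeys these rules with probability tending to one.

**Theorem 2.** *For all $K\ge2$ and $S\ge1$, $\ \liminf_T R^{\mathcal N}_S(K,T)/T^\alpha$ is positive and is at least $C(K,S)$.*

Proposition 1 and Theorems 1 and 2 together give the main result.

**Corollary 1.** *For all $K\ge2$ and $S\ge1$, we have $0<C(K,S)<\infty$, and both $R_S^*(K,T)$ and $R^{\mathcal N}_S(K,T)$ equal $(C(K,S)+o(1))\,T^\alpha$.*

### 3.5 Phase Transitions

**Theorem 3.** *Let $k\ge1$. If $S$ and $S+k+1$ lie in the same phase, then*
$$C(K,S+k+1)\le\Big(1-\frac k{K-1}\Big)^{\alpha}C(K,S).$$

Hence, for every $K$ and $S$, the ratio $R^*_{S+2}(K,T)/R^*_S(K,T)$ converges to a limit smaller than 1. The limit is zero exactly when a transition point is crossed.

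### 3.6 Two Arms, and the Relationship with Limited Adaptivity

For $K=2$ we have $q=S-1$. A *weight system* $w$ consists of a number $w_1\ge0$ and measures $w_2,\dots,w_{q+1}$ on $(0,\infty)$ with bounded support, with total mass 1 in all. Let $Z\sim\mathcal N(0,1)$, and define
$$\psi_j(t,z)=\frac12\int x\,e^{-x\sqrt t\,z-x^2t/2}\,w_j(dx),\qquad J_q(t)=\int x\,\Phi(-x\sqrt t)\,w_{q+1}(dx),$$
$$J_{j-1}(t)=\mathbb E\inf_{s>0}\big\{s\,\psi_j(t,Z)+J_j(s)\big\}\qquad(j=q,\dots,2).$$

**Theorem 4.** *For $S\ge2$,*
$$C(2,S)=\sup_w\ \inf_{t>0}\ \{w_1t/2+J_1(t)\}.$$
*In particular, with $\chi=\max_{x>0}x\Phi(-x)=0.16997\ldots$,*
$$C(2,2)=(\chi^2/2)^{1/3}=0.2435\ldots$$

Simchi-Levi and Xu observed that, for fixed $K$, $S$ switches and $q+1$ batches give the same rate. The constants can differ. A *two-batch policy* fixes an initial block of plays in advance, and chooses all later plays from the rewards of that block.

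**Proposition 2.** *For $K=2$ and large $T$, every two-batch policy has worst-case regret at least $4^{1/3}C(2,2)\,T^{2/3}$.*

## 4. Concluding Remarks

We have identified the leading term of the minimax regret for every fixed number of arms and switches. The proof gives no rate of convergence, and the emulation algorithm is not meant for practical horizons. We do not have a closed form for general $C(K,S)$. Two further questions remain open: whether a single extra switch always lowers the constant, and what the sharp constant is when $K$ grows polynomially with $T$.

# Appendices

**Part I. Tools**

## A. Auxiliary Lemmas

**Lemma 1 (Reserve).**

*(a) In every position of a stage $j\le q$, at least $\rho$ switches remain.*

*(b) When stage $q+1$ begins, either a switch remains or $A_{q+1}$ consists of the current arm.*

*(c) From a position $(j,U,V)$, one can visit $U$ in any order, then visit $q-j$ subsets of $V$ in turn, and end at any given arm of $V$, using at most $\rho$ switches.*

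*Proof.* If $q=0$, only (b) applies, and it holds because $S\ge1$. Otherwise the initial reserve is $q(K-1)+1\le S$. A switch outside $U$ preserves (a) by the rules.

Consider a switch into $U$. If the stage continues, $|U|$ drops by one and $V$ does not grow. If the game reaches a later stage $j'\le q$, the new sets satisfy $|U'|\le|V|-1$ and $V'\subseteq V$. In both cases the reserve drops by at least one. If the game reaches stage $q+1$, at least $\mathbf 1\{|V|\ge2\}$ switches remain, and $V$ contains both $A_{q+1}$ and the current arm. This proves (a) and (b).

For (c), the walk is in $V$ after $|U|$ switches. From there each subset of $V$ takes at most $|V|-1$ switches, and the final move takes at most $\mathbf 1\{|V|\ge2\}$. ∎

In particular, the player can always *finish directly*: she visits unopened arms without probing, and then commits to some arm of $A_{q+1}$.

**Lemma 2 (Change of measure).** *Consider a bounded number of adaptively chosen observations. Given the past, the $s$-th has law $\mathcal N(t_sd_s,t_s)$ under $\mathbb P$ and $\mathcal N(t_sd_s',t_s)$ under $\mathbb P'$. Suppose everything else seen up to a stopping time $\tau$ has the same conditional law under both measures. If the event $E$ is determined at $\tau$ and $\sum_{s\le\tau}t_s(d_s-d_s')^2\le I$ on $E$, then $\mathbb P(E)^2\le e^{I}\,\mathbb P'(E)$.*

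*Proof.* The likelihood ratio at $\tau$ is $\Lambda=e^{G-v/2}$, where $v=\sum_{s\le\tau}t_s(d_s-d_s')^2$. Under $\mathbb P'$, $G$ is a sum of conditionally centered Gaussian increments whose variances add up to $v$. Hence $\mathbb E'[\Lambda^2\mathbf 1_E]\le e^I\,\mathbb E'e^{2G-2v}\le e^I$. Apply Cauchy–Schwarz to $\mathbb P(E)=\mathbb E'[\Lambda\mathbf 1_E]$. ∎

For $L\ge1$, let $\Theta_L$ be the set of environments in which the first column has range at most $1-1/L$, every column has range at most $L$, and every nonzero price is at least $1/L$.

**Lemma 3 (Short strategies).** *Suppose $C=C(K,S)<\infty$. For all $L\ge1$ and $\epsilon,\eta\in(0,1)$ there is $D$ with the following property. For every finite set $F$ of environments, some strategy $\sigma$ has $\mathcal L(\sigma,\theta)\le C+\epsilon$ on $F$, and for each $\theta\in F\cap\Theta_L$ its total probing duration exceeds $D$ with probability at most $\eta$.*

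The important point is that $D$ does not depend on $F$.

*Proof.* For $\theta\in F\cap\Theta_L$, $j\le q$ and $k\in A_j$, obtain $\theta^{k,j}$ by replacing $\theta_{k,j}$ with $\max_{i\in A_j}\theta_{i,j}+1/L$. Add these environments to $F$, and call the resulting finite set $F'$.

The finite vectors $(\mathcal L(\sigma,\theta))_{\theta\in F'}$ form a nonempty convex set. Suppose it misses the orthant $(-\infty,C+\epsilon)^{F'}$. A separating hyperplane then gives a prior on $F'$ under which all these strategies pay at least $C+\epsilon$ on average. The same then holds for every strategy: make it finish directly before its total duration exceeds $d$, and let $d\to\infty$. This contradicts Definition 1. So some $\sigma$ has $\mathcal L\le C+\epsilon$ on $F'$.

Fix $\theta\in F\cap\Theta_L$. Probes with positive price have expected total duration at most $(C+1)L$. A level-$j$ probe with price zero can only occur during stage $j$. It therefore suffices to control $d_j$, the total duration of level-$j$ probes during stage $j$. Put $d_0=D_0=0$.

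Suppose $d_{j-1}\le D_{j-1}$, and $\sigma$ requests a probe that takes $d_j$ above $D_j$ while $k\in A_j$ is unopened. Up to this time, $\theta$ and $\theta^{k,j}$ reveal the same entries. They differ only in the level-$(j-1)$ probes of arm $k$, so Lemma 2 applies with $I=(L+1)^2D_{j-1}$. Under $\theta^{k,j}$ this event forces a payment of at least $D_j/L$. Summing over $k$,
$$\mathbb P_\theta(d_{j-1}\le D_{j-1},\ d_j>D_j)\le K\big(e^{I}(C+1)L/D_j\big)^{1/2}.$$
Choose $D_1,\dots,D_q$ and then $D$ large enough, in this order. ∎

For the next lemma, items with distinct hidden ranks in $[K]$ arrive one at a time, in an order that may depend on the labels issued so far. An *online rule* sees only the relative order of the items that have arrived. At each arrival it either issues a label or fails.

**Lemma 4 (Online labels).** *For every $\eta>0$ there are $n$, a random vector $X_1<\dots<X_K$ in $[n]$, and an online rule whose output has the law of the following experiment. The vector $X$ is drawn in advance, and the item of rank $s$ receives the label $X_s$. At each arrival the experiment is killed with a probability that depends only on the arrived items and their labels. The total probability of killing is at most $\eta$.*

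*Proof.* Gravin et al. (2023, Lemma 2.4) prove the following. For every $\eta_0>0$ there are $n$ and a random increasing vector $X$ in $[n]^K$ such that, whenever $I,I'\subseteq[K]$ have equal size, the laws of the subvectors $X_I$ and $X_{I'}$ are within $\eta_0$ in $\ell^1$ distance.

Let $P_{I,s}(y\mid x)$ be the conditional law of the $s$-th entry of $X_I$ given that its other entries equal $x$. Set it to zero if $x$ has probability zero. Suppose the new item is the $s$-th smallest of the $k$ arrived items, and the earlier labels in increasing order are $x$. The rule issues $y$ with probability $\min_{|I'|=k}P_{I',s}(y\mid x)$, and fails with the remaining probability.

If $I$ is the true set of ranks, this is the same as drawing $y$ from $P_{I,s}(\cdot\mid x)$ and killing with probability $1-\min_{I'}P_{I',s}/P_{I,s}$. Let $x$ be distributed as the other entries of $X_I$. The chance of killing at a step of type $(I,s)$ is at most
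$$\sum_{I'}\mathbb E\,\|P_{I,s}(\cdot\mid x)-P_{I',s}(\cdot\mid x)\|_1\le2^K\cdot2\eta_0,$$
because both the joint laws and the laws of the conditioning entries are within $\eta_0$. There are at most $K2^K$ types, so a small $\eta_0$ suffices. ∎

**Lemma 5 (Gaussian blocks).** *There is a randomized statistic $\Psi_b$ of $b$ rewards of one arm whose total variation distance from $\mathcal N(b\mu,b)$ tends to zero as $b\to\infty$, uniformly over 1-sub-Gaussian laws with mean $\mu$.*

*Proof.* Let $\Sigma$ be the sum of the rewards, and let $\hat v$ be their sample variance clipped to $[0,1]$. Let $G,G'$ be independent standard normals, and put $Y=(\Sigma-b\mu)/\sqrt b+\sqrt{1-\hat v}\,G$.

The variances are at most 1 and the centered fourth moments are uniformly bounded. So along any sequence of laws with convergent variances, $Y$ converges in law to $\mathcal N(0,1)$ by the central limit theorem. Since $\mathbb EY^2\le2$, the Wasserstein-1 distance from $Y$ to $\mathcal N(0,1)$ is at most some $\zeta_b\to0$, uniformly over laws. Hence $Y+\sqrt{\zeta_b}\,G'$ is within $\sqrt{\zeta_b}$ of $\mathcal N(0,1+\zeta_b)$ in total variation. Take $\Psi_b=\Sigma+\sqrt{b(1-\hat v)}\,G+\sqrt{b\zeta_b}\,G'$. ∎

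**Part II. Proof of Upper Bounds**

In this part, all asymptotic estimates are uniform over bandit environments.

## B. Proof of Proposition 1

**Lemma 6.** *For every $\epsilon>0$ there are $\beta_1,\dots,\beta_q$ and $\Gamma$ such that the following holds for each fixed $\ell\ge4$ and all large $T$. Collecting all pilots has expected regret at most $\epsilon\mathcal R+O(1)$. The pilots and $u$ determine a variable $\xi\ge1$ with $\mathbb E\xi^2\le\Gamma^2$, and an event $\mathcal E$ of probability $1-o(1/T)$ on which:*

*(i) $*\in B_j$ for all $j$;*

*(ii) $|m_{i,j}-\mu_i|$ is at most $\lambda\delta_{j+1}$ for $i\in B_j$, and at most $\xi\delta_{j+1}$ for $i\in B_{j+1}$;*

*(iii) $\Delta_i\le2\ell\xi\delta_j$ for $i\in M_j$, and $\Delta_{\hat\imath}\le2\xi\delta_{q+1}$.*

*Proof.* Let $\mathcal E_j$ be the event that $|m_{i,l}-\mu_i|\le\lambda\delta_{l+1}$ for all $l\le j$ and $i\in B_l$. Put $\mathcal E=\mathcal E_q$. Since $\hat g_{i,j}\le(\lambda+1)\ell$ on $B_j$, the sub-Gaussian tail bound gives $\mathbb P(\mathcal E^c)\le e^{-\Omega(\lambda)}=o(1/T)$.

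On $\mathcal E_j$, induction gives $\bar c_j-c_{*,j}\le2\lambda/\ell+1\le\lambda$, which proves (i). Also, every $i\in B_{j+1}$ has $\Delta_i=O(\lambda\delta_{j+1})$, which is at most $\delta_j$ for large $T$.

Put $\xi_0=1$ and $\xi_j=\mathbf 1_{\mathcal E_j}\max_{i\in B_{j+1}}|m_{i,j}-\mu_i|/\delta_{j+1}$. On $\mathcal E_{j-1}$,
$$|\hat g_{i,j}-\Delta_i/\delta_j|\le2\xi_{j-1}\qquad(i\in B_j).\tag{1}$$
This is trivial for $j=1$. For $j\ge2$ it holds because $B_j$ contains both $*$ and the arm with the largest pilot at level $j-1$.

Only arms with $\Delta_i\le\delta_j$ contribute to $\xi_j$, and by (1) they have $1+\hat g_{i,j}\le2+2\xi_{j-1}$. Conditioning on the earlier levels gives
$$\mathbb E\xi_j^2\le K\beta_j^{-1}(2+2\,\mathbb E\xi_{j-1}).$$
By (1) again, on $\mathcal E$ the level-$j$ pilots cost at most $K+K\beta_j(1+2\xi_{j-1})\mathcal R$. The bound on $\mathbb E\xi_{j-1}$ involves only $\beta_1,\dots,\beta_{j-1}$. We can therefore choose the $\beta_j$ in turn so that the expected total is at most $\epsilon\mathcal R+O(1)$.

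Set $\xi=\max_j\xi_j$, which gives (ii). Part (iii) follows from (1), since $\hat g_{i,j}\le\ell$ on $M_j$ and $\hat g_{\hat\imath,q+1}=0$. ∎

Pilot makes at most $q(K-1)+1\le S$ switches, and its pilots take $o(T)$ rounds. Since $T\delta_{q+1}=\mathcal R$, its regret is at most $(\epsilon+2\Gamma)\mathcal R+O(1)$. This proves Proposition 1. ∎

## C. Proof of Theorem 1

We may assume $C=C(K,S)<\infty$.

### C.1 Parameters

The parameters are chosen in the following order. None depends on $T$ or on the environment.

1. Fix $\epsilon\in(0,1/4)$ and take $\beta_j,\Gamma$ from Lemma 6. Put $\eta=\epsilon^2/(28\Gamma^2)$ and $\eta'=\eta/(4K(q+1))$.
2. Fix $a\ge2$ and a large integer $\ell\ge\max\{4,a^{3/2},(C+1)/\eta\}$.
3. Take $n$ from Lemma 4 with killing probability $\eta/(q+1)$. Put $L=\max\{1/\epsilon,4a,2\ell(n+1)\}$ and take $D$ from Lemma 3.
4. For $j=q+1,q,\dots,1$ in turn, choose a small $h_j\le\min\{\epsilon/2,1/(4a)\}$ with $1/h_j$ an integer, and then, if $j\ge2$, a large $H_j$.
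5. Choose a large integer $Q$ and a small $\kappa>0$. Put $a^+=\max\{(Q+1)\ell,\ 1/(\eta'\min_jh_j)\}$.

Sections C.4 and C.5 say how large or small these choices must be.

Let $F$ be the finite set of game environments whose entries in column $j$ are multiples of $h_j$ of absolute value at most $2T$. Let $\sigma$ be the strategy that Lemma 3 gives for $F$. Write $\lfloor x\rfloor_h=h\lfloor x/h\rfloor$.

### C.2 The Policy

Each pilot, reading and probe process below uses its own i.i.d. stack of rewards, drawn in advance.

**The table.** The *reading* $y_{i,j}$ is an average of $\lceil H_jN_{j-1}\rceil$ rewards of arm $i$ if $j\ge2$, and of $\lceil\sqrt{\mathcal R}\rceil$ rewards if $j=1$. The *table* consists of $u$, all pilots of Algorithm 1, and all readings. It does not depend on the route taken. The policy pays only for the entries it collects.

We add to $\mathcal E$ the conditions $|y_{i,1}-\mu_i|\le1/\lambda$ and $|y_{i,j}-\mu_i|\le\lambda\delta_j$ for $j\ge2$. Its probability is still $1-o(1/T)$.

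**The virtual environment.** Let $i_0$ be the initial arm of $\sigma$, let $W$ be uniform on $[T]$, and put $z_i=(1-2\epsilon)y_{i,1}+u$. Define
$$\theta_{i,1}=\lfloor z_i\rfloor_{h_1}-\lfloor z_{i_0}\rfloor+W.$$
For each $j\le q$, the distinct cells $c_{i,j}$ with $i\in M_j$ are labelled, as they are met, by an independent copy of the rule of Lemma 4. Let $X_{i,j}$ be the label of the cell of arm $i$, and put $\varphi_{i,j}(x)=x/\delta_{j+1}+u-\ell c_{i,j}$. Define
$$\theta_{i,j+1}=\begin{cases}2\ell X_{i,j}+\lfloor\varphi_{i,j}(y_{i,j+1})\rfloor_{h_{j+1}},&i\in M_j,\\ 0,&i\notin M_j.\end{cases}$$
From now on $A_j$ and $g_{i,j}$ refer to this $\theta$.

**Algorithm 2 (Emulation).** Follow the switches of $\sigma$, playing each arm once on arrival.

- *Opening arm $i$ at level $j$.* Collect $y_{i,j}$ and report $\theta_{i,j}$. If $j\le q$, also collect $m_{i,j}$ when $i\in B_j$, and label its cell when $i\in M_j$.
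- *Probing arm $i$ at level $j$.* Answer with successive increments of a process $Y_{i,j}$. If $i\notin M_j$, this is a privately generated standard Brownian motion. If $i\in M_j$, collect blocks of $b=\lceil\kappa N_j\rceil$ rewards as they are needed. Each block gives the increment $(b/N_j)\big(2\ell X_{i,j}+\varphi_{i,j}(\Psi_b/b)\big)$ over the next $b/N_j$ units of duration. Interpolate by independent Brownian bridges.
- *Committing.* Play the current arm until round $T$.

The following tests are checked as soon as they can be evaluated. Tests (T4) and (T5) are checked before the requested move is made.

- **(T1)** If $i\in B_j$ and $k$ have been opened at level $j\le q$, and $\theta_{i,j}<\theta_{k,j}$, then $k\in B_j$ and $c_{i,j}<c_{k,j}-\lambda$.
- **(T2)** At the end of stage $j\le q$, we have $A_{j+1}\subseteq M_j$, and no $i\in B_j$ has $0<\bar c_j-c_{i,j}\le Q$.
- **(T3)** The labelling rule has not failed.
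- **(T4)** The total requested duration is at most $D$.
- **(T5)** In stage $q+1$, $\sigma$ neither commits to, nor spends its last switch on, an arm outside $M_{q+1}$.

If a test fails, *abandon* $\sigma$: collect the missing pilots and play $\hat\imath$ until round $T$.

### C.3 Emulation Is an $S$-Switch Policy

As long as (T1) holds, we have $B_j\subseteq A_j$, and $B_{j+1}\subseteq V$ in each position of stage $j$. To see this, assume $B_j\subseteq A_j$. An arm of $B_j\setminus V$ has been beaten by an opened arm, so (T1) excludes it from $B_{j+1}$. At the end of the stage the same argument gives $B_{j+1}\subseteq A_{j+1}$. In particular, all level-$j$ pilots are collected during stage $j$, so each quantity is available when the algorithm needs it.

Suppose a test fails during, or at the end of, a stage at most $q$. Let $(j,U,V)$ be the last position before the failure, or the initial position if the failure occurs at the first opening. Since then the policy has made at most one switch, and that switch went into $U$. The sets $B_{j+1},\dots,B_q$ and the arm $\hat\imath$ lie in $V$. By Lemma 1(a) and (c), the remaining work fits in the budget.

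Now consider stage $q+1$. If no switch remains, then Lemma 1(b) and (T5) show that the current arm is in $M_{q+1}$. The only allowed move is then to commit, which passes the tests. So any failure in this stage leaves a switch with which to reach $\hat\imath$.

This argument holds for every outcome of the rewards. Finally, the policy uses $O(N_q+\sqrt{\mathcal R})=o(T)$ rounds before its final block.

### C.4 Bounding the Regret

Condition on a table in $\mathcal E$. Put
$$\omega_j=h_j+2\max_i|y_{i,j}-\mu_i|/\delta_j.$$
Unconditionally, $\mathbb E\omega_1\le h_1+o(1)$, and $\mathbb E\omega_j\le h_j+2K/\sqrt{H_j}$ for $j\ge2$.

**The ideal run.** Draw $W$ and the label vectors in advance, and label the cells of $M_j$ according to their ranks. Replace $\lfloor z_{i_0}\rfloor$ by $\lfloor z_1\rfloor$ in the first column. This gives a random $\theta\in F$ that is independent of the randomization of $\sigma$. Its first column has range at most $1-\epsilon$. Let $\sigma$ play the true game in $\theta$. Stop the run when a test fails, with the killing of Lemma 4 in place of (T3).

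Up to abandonment, the real run is within total variation distance
$$\gamma=\min\Big\{1,\ o(1)+K\sqrt D\sum_j\omega_j\Big\}$$
of the ideal run. Indeed, the two differ by four replacements.

1. Changing $\lfloor z_{i_0}\rfloor$ to $\lfloor z_1\rfloor$ shifts $W$ by at most 1, which costs $1/T$.
2. For $i\in M_j$, the process $Y_{i,j}(t)-2\ell X_{i,j}t$ does not involve the labels, and it uses boundedly many blocks on $[0,D]$. By Lemma 5, replacing these processes by Brownian motions with drifts $\varphi_{i,j}(\mu_i)$ costs $o(1)$.
3. Changing such a drift to $\lfloor\varphi_{i,j}(y_{i,j+1})\rfloor_{h_{j+1}}$ costs at most $\sqrt D\,\omega_{j+1}$.
4. The run depends on the label vectors only through the labels already issued. By Lemma 4, drawing them in advance costs nothing.

**Real gaps and virtual prices.** In either run, if stage $j$ is reached without failure and $i\in M_j$, then
$$\frac{\Delta_i}{\delta_j}\le\frac{g_{i,j}}{1-2\epsilon}+2\omega_j+\frac{4\xi^2}Q.\tag{2}$$
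For $j=1$ this follows from $\theta_{*,1}-\theta_{i,1}\ge(1-2\epsilon)\Delta_i-\omega_1$.

For $j\ge2$, both $i$ and $*$ lie in $B_j\subseteq A_j\subseteq M_{j-1}$. If they share a cell at level $j-1$, they share a label, and $g_{i,j}\ge\theta_{*,j}-\theta_{i,j}\ge\Delta_i/\delta_j-\omega_j$. Otherwise, since $i$ is in the top cell, (T2) gives $m_{i,j-1}-m_{*,j-1}\ge Q\delta_j$. Lemma 6(ii) then gives $Q+\Delta_i/\delta_j\le2\xi$, so $\Delta_i/\delta_j\le2\xi\le4\xi^2/Q$. This proves (2).

**Accounting.** For $i\in M_j$ and $j\le q$, let $t_{i,j}$ be the total duration of the executed level-$j$ probes of arm $i$. Let $t_{i,q+1}$ be the indicator that $\sigma$ commits to $i$ without being abandoned. Put $P=\sum_{j}\sum_{i\in M_j}t_{i,j}\Delta_i/\delta_j$.

By Lemma 6(iii), $P\le2\ell\xi(D+1)$. In the ideal run, $\mathbb E\sum t_{i,j}g_{i,j}\le C+\epsilon$. So by (2), in the real run,
$$\mathbb E[P\mid\text{table}]\le\frac{C+\epsilon}{1-2\epsilon}+(D+1)\sum_j\Big(2\omega_j+\frac{4\xi^2}Q\Big)+2\ell\xi(D+1)\gamma.$$

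Apart from the pilots and terms that are $o(\mathcal R)$, the regret has four sources.

- Probes and the commitment of $\sigma$ cost at most $P\mathcal R$.
- Unused parts of blocks cost at most $2Kq\kappa\ell\xi\mathcal R$.
- A reading at level $j+1$ is collected only for $i\in A_{j+1}\subseteq M_j$, and such an arm has $g_{i,j}=0$. By (2), these readings cost at most $KH_{j+1}(2\omega_j+4\xi^2/Q)\mathcal R$.
- Playing $\hat\imath$ after abandonment costs at most $2\xi\mathcal R$.

The order in C.1 lets us make $\mathbb E\omega_j$ arbitrarily small after $D$ and $H_{j+1}$ are fixed. Also $\mathbb E[\xi\gamma]\le\Gamma(\mathbb E\gamma)^{1/2}$. We may thus choose the parameters so that, for large $T$, $\mathbb E\gamma\le\eta$ and the terms involving $\omega_j,\gamma,Q,\kappa$ have total expectation at most $\epsilon\mathcal R$. Then, in every environment,
$$\frac{\text{regret}}{\mathcal R}\le\frac{C+\epsilon}{1-2\epsilon}+2\epsilon+2\Gamma\sqrt{\mathbb P(\text{abandon})}+o(1).\tag{3}$$

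### C.5 Abandonment Is Rare in Separated Environments

Call a bandit environment *$a$-separated* if no ratio $|\mu_i-\mu_k|/\delta_j$, with $j\in[q+1]$, lies in $[1/a^+,1/a)\cup(a,a^+]$. Fix such an environment.

Put $x_{i,1}=(1-2\epsilon)\mu_i+u$, and $x_{i,j}=\mu_i/\delta_j+u$ for $j\ge2$. Consider two conditions on the table.

- **(G1)** For $j\le q$, each $x_{i,j+1}$ is farther than $\ell^{2/3}$ from $\ell\mathbb Z$, and $|m_{i,j}-\mu_i|\le\ell^{2/3}\delta_{j+1}$ for $i\in M_j$.
- **(G2)** Each $x_{i,j}$ is farther than $\eta'h_j$ from $h_j\mathbb Z$, and $|y_{i,j}-\mu_i|\le\eta'h_j\delta_j$.

Recall that $u$ is uniform and that $\hat g_{i,j}\le\ell$ on $M_j$. By Chebyshev's inequality, (G1) fails with probability at most $K\sum_j\big(2\ell^{-1/3}+(1+\ell)\ell^{-4/3}/\beta_j\big)$. This is at most $\eta$ for large $\ell$. The first part of (G2) fails with probability at most $\eta/2$. So does the second part, when the $H_j$ and $T$ are large.

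Assume $\mathcal E$, (G1) and (G2), and consider the ideal run. Put $M_0=[K]$. For arms in $M_{j-1}$, the cells and roundings that define column $j$ agree with those of $x_{i,j}$. Hence for $i,k\in M_{j-1}$ with $d=(\mu_k-\mu_i)/\delta_j\ge0$, there are three cases. Statements about cells apply when $j\ge2$.

| Distance | Cells at level $j-1$ | $\theta_{k,j}-\theta_{i,j}$ |
|---|---|---|
| $d<1/a^+$ | equal | $0$ |
| $1/a\le d\le a$ | equal | at least $1/(4a)$ |
| $d>a^+$ | $c_{k,j-1}-c_{i,j-1}>Q$ | at least $\ell$ |

Since $\delta_j/\delta_{j+1}$ is a positive power of $T$, Lemma 6(ii) also gives, for $j\le q$ and large $T$,
$$i,k\in B_j,\quad\mu_k-\mu_i\ge\delta_j/a\quad\Longrightarrow\quad c_{k,j}-c_{i,j}>\lambda>Q.\tag{4}$$

We claim that, for all $j$,
$$M_j=\{i:\Delta_i\le a\delta_j\},\qquad A_{j+1}=\{i:\Delta_i<\delta_j/a^+\}.$$
The first identity is clear for $j=1$. Suppose it holds for some $j\le q$. By (4), the arms of $B_j\setminus M_j$ lie more than $Q$ cells below $*$. By the three cases, an arm of $M_j$ shares the cell of $*$ if $\Delta_i\le a\delta_{j+1}$, and otherwise lies more than $Q$ cells below it. This gives the first identity for $j+1$, together with the second half of (T2).

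The second identity follows by induction, comparing each arm of $A_j\subseteq M_{j-1}$ with $*$ through the three cases. It gives the first half of (T2). The same comparison shows that nonzero prices are at least $1/(4a)$. The entries outside the first column lie in $[0,2\ell(n+1)]$, so $\theta\in\Theta_L$.

For (T1), let $i,k\in A_j$ with $i\in B_j$ and $\theta_{i,j}<\theta_{k,j}$. Then $\mu_k-\mu_i\ge\delta_j/a$. If $j\ge2$, we also have $c_{k,j-1}\ge c_{i,j-1}$. Thus $k\in B_j$, and (4) applies. So (T1) and (T2) never fail.

By Lemmas 4 and 3, each of (T3) and (T4) fails with probability at most $\eta$. If (T5) fails, then $\sigma$, left to continue, commits to an arm of $A_{q+1}\setminus M_{q+1}$. Such an arm has price at least $\ell$, so this has probability at most $(C+1)/\ell\le\eta$.

Returning to the real run,
$$\mathbb P(\text{abandon})\le2\eta+3\eta+\mathbb E\gamma+o(1)\le7\eta.$$
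So in an $a$-separated environment, the abandonment term in (3) is at most $\epsilon$.

### C.6 Removing the Separation

Put $a_1=2$ and $a_{k+1}=a_k^+$. Choose $k$ uniformly from $[k_0]$ and run the policy built for $a=a_k$. The excluded sets for different $k$ are disjoint. So any environment fails to be $a_k$-separated for at most $K^2(q+1)$ values of $k$. For those values the abandonment term in (3) is at most $2\Gamma$, and $\Gamma$ does not depend on $a$. Taking $k_0\ge2\Gamma K^2(q+1)/\epsilon$ gives
$$\limsup_T\frac{R_S^*(K,T)}{\mathcal R}\le\frac{C+\epsilon}{1-2\epsilon}+4\epsilon.$$
Let $\epsilon\to0$. ∎

**Part III. Proof of Lower Bounds**

## D. Proof of Theorem 2

Let $c>\liminf_TR^{\mathcal N}_S(K,T)/\mathcal R$. We work along a sequence of horizons with $S$-switch policies $\pi_T$ whose regret is at most $c\mathcal R$ in every Gaussian environment.

Fix $\epsilon\in(0,1/4)$. For a game environment $\theta$, let $\mathbb P_\theta$ be the law of the run of $\pi_T$ under the means
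$$\mu_i(\theta)=(1-2\epsilon)\theta_{i,1}+\sum_{j=2}^{q+1}\delta_j\theta_{i,j}.$$
For large $T$ these means have range at most $1-\epsilon$. Implicit constants below may depend on $\theta$ and $\epsilon$.

Any sequence of arms determines stages, levels and positions as in the game for $\theta$. Put $\tau_0=1$. For $j\le q$, let $\tau_j$ be the round in which stage $j$ ends. That is, $\tau_j$ is the first round such that all of $A_j$ is played in $[\tau_{j-1},\tau_j]$, and it is infinite if there is none.

### D.1 Cover Times

**Lemma 7.** *For each $\theta$ and $j\le q$, $\ \lim_{D\to\infty}\limsup_T\mathbb P_\theta(\tau_j>DN_j)=0$.*

*Proof.* The case $j=0$ is trivial. Let $j\ge1$ and $k\in A_j$. Let $E$ be the event that $\tau_{j-1}\le DN_{j-1}$ and arm $k$ is not played in $[\tau_{j-1},D'N_j]$.

Raise $\mu_k$ to $\mu_*+\epsilon\delta_j$, which is a change of order $\delta_j$. On $E$, arm $k$ is played at most $DN_{j-1}$ times up to round $D'N_j$. So Lemma 2 applies with $I=O(D)$. In the new environment, $E$ forces regret $(\epsilon D'-o(1))\mathcal R$. Hence
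$$\limsup_T\mathbb P_\theta(E)^2\le e^{O(D)}c/(\epsilon D').$$
Sum over $k$, let $D'\to\infty$ and then $D\to\infty$, and use induction on $j$. ∎

### D.2 The Reserve

**Lemma 8.** *With $\mathbb P_\theta$-probability tending to one, $\pi_T$ has at least $\rho$ switches left in every position of the stages $1,\dots,q$.*

*Proof.* Fix a position $(j,U,V)$ that is possible under $\theta$. Let $E$ be the event that it occurs with fewer than $\rho$ switches left, and let $\tau$ be the first round in which this happens.

Define $\theta'$ from $\theta$ by two changes. In column $j$, give the arms of $U$ the common entry of the arms of $V\setminus U$, or the largest entry on $U$ if $V=U$. In all later columns, give the arms of $V$ the entry 0. Then $E$ is the same event for $\theta$ and $\theta'$. Under $\theta'$, the arms of $V$ have equal means, and $A_l=V$ for all $l>j$.

Work first under $\theta'$. On $E\cap\{\tau_q<\infty\}$, the policy makes at least $|U|+(q-j)(|V|-1)$ switches between $\tau$ and $\tau_q$. Therefore $|V|\ge2$, and no switch is left at round $\tau_q$. The arm $k\in V$ played in that round is kept until the end, and it was not played in $[\tau_{q-1},\tau_q)$.

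Fix $k$, restrict to the event $\{\tau_{q-1}\le DN_{q-1},\ \tau_q\le DN_q\}$, and lower $\mu_k$ by $\epsilon\delta_q$. The regret on this event is then at least $\epsilon\delta_q(T-DN_q)$, and the ratio of this quantity to $\mathcal R$ tends to infinity. So the event has probability $o(1)$ in the lowered environment. Apply Lemma 2 with $I=D$, stopping just before the reward of round $\tau_q$. Together with Lemma 7, this gives $\mathbb P_{\theta'}(E)\to0$.

Finally, $\mu(\theta)$ and $\mu(\theta')$ differ by $O(\delta_j)$ on $U$ and by $O(\delta_{j+1})$ elsewhere. Up to time $\tau$, the arms of $U$ were played only before $\tau_{j-1}$. So on $E\cap\{\tau_{j-1}\le DN_{j-1},\ \tau\le DN_j\}$, Lemma 2 applies with $I=O(D)$. Since $\tau\le\tau_j$ on $E$, Lemma 7 gives $\mathbb P_\theta(E)\to0$. There are finitely many positions, which completes the proof. ∎

### D.3 From Policies to Strategies

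Define a strategy $\sigma_{T,D}$ as follows. It draws $t^*$ uniformly from $[T]$, runs $\pi_T$, and moves to the arms that $\pi_T$ requests.

- If the requested arm $i$ has level $l\le q$, it probes for duration $1/N_l$, obtains $Y$, and feeds $\pi_T$ the reward
$$(1-2\epsilon)\theta_{i,1}+\sum_{j=2}^l\delta_j\theta_{i,j}+\sqrt{N_l}\,Y.$$
- If the arm has level $q+1$, it knows $\mu_i(\theta)$ and generates a Gaussian reward itself.
- In round $t^*$, it commits to the requested arm instead of producing a reward.

It *gives up* and finishes directly if a move is not allowed, or if the total duration would exceed $D$.

Fix $\theta$. A reward at level $l$ is Gaussian with variance 1. Its mean differs from $\mu_i(\theta)$ by $O(\delta_{l+2})$ if $l<q$, and by zero otherwise. For $l<q$ there are at most $DN_l$ such rewards, and $N_l\delta_{l+2}^2\to0$. By Pinsker's inequality, the simulated run, until it commits or gives up, is within $o(1)$ of the run under $\mathbb P_\theta$ in total variation.

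Let $G$ bound the differences within each column of $\theta$. The total payment is at most $(D+1)G$. So we may compute its expectation under $\mathbb P_\theta$, with an error of $o(1)$.

An arm at level $l$ has $\Delta_i\ge(1-2\epsilon-o(1))\delta_lg_{i,l}$. A round at level $l\le q$ is charged at most $g_{i,l}/N_l=\delta_lg_{i,l}/\mathcal R$. After averaging over $t^*$, the same holds for a round at level $q+1$. So the expected payment made without giving up is at most $c/(1-2\epsilon)+o(1)$. Giving up adds at most $G$.

It remains to bound the chance of giving up. Rounds at a level $l\le q$ with price zero occur before $\tau_l$. Those with positive price number $O(N_l)$ in expectation, by the regret bound. By Lemma 7, the total duration corresponding to all $T$ rounds is therefore bounded in probability.

In particular, the fraction of rounds at levels at most $q$ tends to zero in probability. So with probability tending to one, the arm of round $t^*$ has level $q+1$. In that case the commitment is allowed, and so is every earlier switch made in stage $q+1$. Lemma 8 covers the switches in the other stages. Hence $p_D(\theta)=\limsup_T\mathbb P_\theta(\text{give up})$ tends to zero as $D\to\infty$, and
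$$\limsup_T\mathcal L(\sigma_{T,D},\theta)\le\frac c{1-2\epsilon}+G\,p_D(\theta).$$

For a prior $\nu$ as in Definition 1, a single $G$ works for almost every $\theta$. The reverse Fatou lemma, followed by dominated convergence as $D\to\infty$, gives $\inf_\sigma\int\mathcal L\,d\nu\le c/(1-2\epsilon)$. Since $\nu$, $\epsilon$ and $c$ were arbitrary, $C(K,S)\le\liminf_TR^{\mathcal N}_S(K,T)/\mathcal R$.

### D.4 Positivity

This step is the last-switch argument of Simchi-Levi and Xu. Suppose the policies $\pi_T$ can be chosen with regret $o(\mathcal R)$, and take $\theta=0$. By round $\tau_q$ at least $q(K-1)$ switches have been used, so at most $K-1$ remain. Therefore, on $\{\tau_q\le DN_q\}$, some arm $k$ satisfies one of two conditions:

- it is not played in $[\tau_q,T/2]$; or
- its first play from round $\tau_q$ on occurs by round $T/2$ and uses the last switch.

Change $\mu_k$ to $\delta_{q+1}$ in the first case and to $-\delta_{q+1}$ in the second. The event then forces regret $(1/2-o(1))\mathcal R$, so it has probability $o(1)$. By Lemma 2 with $I=D$, all $2K$ events have probability $o(1)$ under $\theta=0$ as well. This holds for every $D$, which contradicts Lemma 7. ∎

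**Part IV. Properties of the Constant**

## E. Proof of Theorem 3

Put $f=1-k/(K-1)>0$, $s=f^\alpha$, and $b_j=s^{1-2^{1-j}}$. Then
$$b_1=1,\qquad b_{j+1}^2/b_j=s,\qquad f/b_{q+1}=s.$$
Given $\theta$, let $\theta'_{i,j}=b_j\theta_{i,j}$. This environment has the same sets $A_j$, and its prices are $g'_{i,j}=b_jg_{i,j}$.

Let $\sigma$ be a strategy for budget $S$. With budget $S+k+1$, we run $\sigma$ on $\theta'$ while playing in $\theta$. A level-$j$ probe of duration $t$ is answered by probing for duration $b_{j+1}^2t$ and dividing the result by $b_{j+1}$. This has the required law, and it costs $s\,t\,g'_{i,j}$.

When $\sigma$ would commit to arm $i$, at least $k+1$ switches remain. Visit $k$ uniformly chosen other arms of $A_{q+1}$, or all of them if there are fewer. Commit to the best among these arms and $i$. The price never exceeds $g_{i,q+1}$, and it is zero with probability at least $k/(K-1)$. So its expectation is at most $fg_{i,q+1}=s\,g'_{i,q+1}$.

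The new strategy therefore pays at most $s\,\mathcal L(\sigma,\theta')$ in expectation. The map $\theta\mapsto\theta'$ preserves the class of priors in Definition 1, and the theorem follows. ∎

## F. Proofs of Theorem 4 and Proposition 2

### F.1 The Variational Formula

Let $K=2$ and $S=q+1$. While the two arms are tied, the number of switches left equals the reserve. So the player alternates between the arms, and in each stage she can probe only the arm on which that stage begins. Once the arms are seen to differ in a column $j\le q$, she can finish at no further cost.

Each $J_j$ is bounded and upper semicontinuous, by induction and Fatou's lemma. So the infima may be taken over rational $s$, and measurable near-minimizers exist. Consider adapted processes $t_1,Z_1,t_2,Z_2,\dots$ in which $t_j>0$ and each $Z_j$ is standard normal given the past. By backward induction, the infimum over such processes of
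$$\mathbb E\Big[\frac{w_1t_1}2+\sum_{j=2}^qt_j\,\psi_j(t_{j-1},Z_{j-1})+J_q(t_q)\Big]\tag{5}$$
equals $\inf_t\{w_1t/2+J_1(t)\}$.

**Upper bound.** Given a prior, let $w_1$ be the probability that the arms differ in column 1. For $j\ge2$, let $w_j(dx)$ be the probability that they first differ in column $j$, by an amount in $dx$. If the total mass is below 1, normalizing it only increases (5), and if it is zero there is nothing to prove.

Start on a uniformly random arm. In stage $j$, make one probe of duration $t_j$, with result $Y_j$, and then switch. If the arms tie in column $j$, the entry $\vartheta$ of the new arm in column $j+1$ is revealed. Put $Z_j=\sqrt{t_j}\,(\vartheta-Y_j/t_j)$. In stage $q+1$, commit to the new arm exactly when $Z_q>0$.

If the arms tie in column $j+1$, then $Z_j$ is standard normal given the past. If the new arm is worse by $x$, the law of $Z_j$ has density $\exp(-x\sqrt{t_j}z-x^2t_j/2)$ with respect to the standard normal law. The new arm is the worse one with probability $1/2$. A gap $x$ in the last column leads to a wrong commitment with conditional probability $\Phi(-x\sqrt{t_q})$. A gap in column 1 is at most 1. So the average payment is at most (5), and we choose the $t_j$ to nearly minimize (5).

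**Lower bound.** Given $w$, draw a column $j^*$ and a gap $x$ from $w$, with $x=1$ when $j^*=1$. Draw a uniform sign $\varsigma$ and independent variables $G_j\sim\mathcal N(0,(1+\epsilon)^2v^2)$. Use the prior
$$\theta_{1,j}=G_j,\qquad\theta_{2,j}=G_j+\varsigma x\,\mathbf 1\{j=j^*\}.$$

Condition on the initial arm of the strategy. The *reference entry* of column 1 is the entry of the initial arm. The reference entry of column $j+1$ is the entry of the arm that would be probed in stage $j$ under alternation.

Since $x$ is bounded, for large $v$ the conditional density of each reference entry is at least $(1+2\epsilon)^{-1}$ times the $\mathcal N(0,v^2)$ density. So at the cost of a factor $(1+2\epsilon)^{-(q+1)}$, we may take the reference entries to be i.i.d. $\mathcal N(0,v^2)$ and independent of $(j^*,x,\varsigma)$.

Let $\mathbb P_0$ be the law with these reference entries and with the arms tied in all columns. Let $t_j$ be $v^{-2}$ plus the total duration of the probes in stage $j$. Whatever the stopping rule, after stage $j$ the reference entry of column $j+1$ has a normal posterior with variance $1/t_j$ and some mean $\hat\vartheta_j$. The other entry $\vartheta$ of that column is then revealed. Under $\mathbb P_0$, the variable $Z_j=\sqrt{t_j}\,(\vartheta-\hat\vartheta_j)$ is standard normal given the past.

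If instead $\vartheta$ is lower than the reference entry by $x$, then the history up to the next switch has density $\exp(-x\sqrt{t_j}Z_j-x^2t_j/2)$ with respect to $\mathbb P_0$. So the average payment in stage 1 is $\mathbb E_0[w_1(t_1-v^{-2})/2]$. In stage $j\in\{2,\dots,q\}$ it is at least $\mathbb E_0[(t_j-v^{-2})\psi_j(t_{j-1},Z_{j-1})]$. The commitment costs at least
$$\mathbb E_0\min\{\psi_{q+1}(t_q,Z_q),\ \psi_{q+1}(t_q,-Z_q)\}=\mathbb E_0J_q(t_q).$$
Since $\mathbb E_0\psi_j(t_{j-1},Z_{j-1})=\frac12\int x\,w_j(dx)$, the total is at least (5) minus $O(v^{-2})$. Let $v\to\infty$ and then $\epsilon\to0$.

### F.2 The Case $S=2$

Let $x_0$ attain $\chi$, and put $t_0=(2\chi)^{2/3}$. Then
$$t_0/2=\sup_xx\Phi(-x\sqrt{t_0})=(\chi^2/2)^{1/3},$$
so choosing $t=t_0$ gives the upper bound.

For the lower bound, take $w_1=1/3$ and let $w_2$ put mass $2/3$ at $x=x_0/\sqrt{t_0}$. The function $t\mapsto x\Phi(-x\sqrt t)$ is convex. The first-order condition for $x_0$ gives $\chi=x_0^2\Phi'(x_0)$, so the derivative of this function at $t_0$ is $-\chi/(2t_0^{3/2})=-1/4$. Hence $t_0$ minimizes $t/6+\frac23x\Phi(-x\sqrt t)$, and the minimum is $(\chi^2/2)^{1/3}$. This completes the proof of Theorem 4. ∎

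### F.3 Two Batches

Let $\varrho$ be the worst-case regret of the policy, and let $n$ be the possibly random length of its first batch. Take Gaussian means $\pm(x/2,-x/2)$, with a uniform sign and $x\le1$. Given the design of the first batch, every test of the sign errs with probability at least $\Phi(-x\sqrt n/2)$. Thus
$$\varrho\ge x\,\mathbb E\big[n/2+(T-n)\Phi(-x\sqrt n/2)\big]\ge xT\,\mathbb E\,\Phi(-x\sqrt n/2).$$
The first inequality with $x=1$ gives $\mathbb En\le2\varrho$. Jensen's inequality then gives $\varrho\ge xT\,\Phi(-x\sqrt{\varrho/2})$ for all $x\le1$. In particular $\varrho\to\infty$, so for large $T$ we may take $x=x_0\sqrt{2/\varrho}$. This yields $\varrho^3\ge2\chi^2T^2=4\,C(2,2)^3T^2$, which proves Proposition 2. ∎
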